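# String-Averaging Methods for Best Approximation with Nonexpansive Operators: The Decidable and Undecidable Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** String-averaging methods apply the operators of a given family along strings of indices and average the end-points. Combined with an anchor, they find the common fixed point nearest to it, provided that the operators are firmly nonexpansive and that each occurs in some string. When the operators are only nonexpansive, success depends on how the strings are spelled. We ask which strings succeed for every nonexpansive family with a common fixed point in a real Hilbert space.

A static set of strings succeeds exactly when repeated cancellation of prefixes produces every single index. For affine operators the exact condition is that the strings generate the free group. Both facts belong to one criterion, checkable in polynomial time, which also settles the quasi-dynamic case. The fully dynamic method succeeds whenever it averages all intermediate points of its strings. In general, however, no algorithm can decide whether it succeeds for a given finite pool of string sets.

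**Keywords:** String-averaging; best approximation problem; nonexpansive operators; Halpern iteration; graph folding; undecidability.

## 1 Introduction

A string-averaging method [13] is specified by strings of indices and by weights. Each string prescribes a composition of operators, and the weights combine the results. Censor and Nisenbaum [14] used this structure for the *best approximation problem* (BAP) of finding the common fixed point closest to an anchor $u$. Their theorems concern firmly nonexpansive operators, for which it matters only that every index occurs somewhere. They asked whether firmness can be dropped [14, Remark 5.7].

It cannot simply be dropped. On the real line, $T_1(x)=|x|$ and $T_2(x)=-x$ have $0$ as their only common fixed point. With the strings $(1)$ and $(2,1)$, the method started at $u=1$ never moves. Yet the strings $(1)$ and $(1,2)$ solve the BAP for this pair and, as we shall see, for every nonexpansive pair with a common fixed point. This suggests our question: *which choices of strings solve the BAP for all nonexpansive operators, and can one recognize them?* We call such choices *universal*.

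### 1.1 Contribution and structure of the paper

We treat three formats. In the *static* format one set of strings is used throughout, and in the *quasi-dynamic* format several sets are used periodically. Theorem 4.3 gives a necessary and sufficient condition for universality in both. It allows countably many operators and strings, and any chosen operators may be declared affine or firmly nonexpansive. Theorem 4.4 puts the static condition in algebraic form.

In the *fully dynamic* format the sets are drawn from a finite pool in an arbitrary order. Theorem 5.2 gives a class of universal pools, and Theorem 6.1 shows that universality of a pool is undecidable.

Section 2 reviews earlier work and Section 3 collects tools. Section 4 treats the first two formats, and Sections 5 and 6 treat the third.

## 2 Previous related works

The anchored iteration is due to Halpern [17], and the form used here to Wittmann [24]. Bauschke's cyclic version [5] admits nonexpansive operators under a hypothesis on the fixed points of their compositions; see also Suzuki [23]. That hypothesis must be checked for the operators at hand, whereas our conditions involve only the strings.

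Some good choices of strings are classical. Bruck [11] identified the fixed points of a convex combination, which covers strings of length one. Kirk [20] averaged the successive powers of one operator, and averages of partial products of projections appear in Bauschke and Koch [8]. We know of no earlier classification of the good choices.

Dynamic string-averaging was developed for feasibility problems by Censor and Zaslavski [15]; a recent general framework is that of Barshad and Censor [4]. Anchored methods with varying operators are treated by Aoyama and Kimura [2], Cegielski and Zalas [12], and Barros, Guigues, Behling and Santos [3]. These works rest on strong (quasi-)nonexpansiveness or a similar decrease property, which our operators need not have. One could restore it by replacing $T_i$ with $(\mathrm{Id}+T_i)/2$, but our subject is the method applied to the operators as given.

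We borrow several techniques. Treating cycles in a product space is familiar from Bauschke, Borwein and Lewis [6]. Graph folding comes from Stallings [22], and the automaton of a prefix code is standard [9]. The grid markings of Section 6 are a variant of Robinson's tiles [21] and of Kari's tiles that force a Hilbert curve [18]. The latter underlie the undecidability of snake tiling problems [1, 19]. Those results concern paths lying in a plane, while our paths must assemble their plane from identities between operators, so we prove what we need. Undecidability is also known for products of given matrices [10]; in our problem the operators are not part of the input.

## 3 Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. An operator $T:D\to D$ is *nonexpansive* (NE) if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is *firmly nonexpansive* (FNE) if $\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle$ for all $x,y$. We consider NE families $(T_i)_{i\in I}$, with $I$ finite or countable, such that $F:=\bigcap_i\operatorname{Fix}(T_i)\neq\emptyset$. The projection onto the closed convex set $F$ is $P_F$.

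A *string* is a nonempty finite sequence $t=(t_1,\dots,t_q)$ of indices, and $st$ denotes concatenation. We write
$$x\cdot t:=T_{t_q}\cdots T_{t_1}(x),\qquad\text{so that}\quad x\cdot st=(x\cdot s)\cdot t .$$
A set of strings is *fit* if every index occurs in one of them. A *schedule* is a sequence $(\Omega_k,w_k)_{k\ge0}$, where $\Omega_k$ is a nonempty set of strings and the weights $w_k(t)>0$, $t\in\Omega_k$, sum to $1$. A *steering sequence* $(\lambda_k)\subset[0,1]$ satisfies $\lambda_k\to0$, $\sum\lambda_k=\infty$ and $\sum|\lambda_{k+1}-\lambda_k|<\infty$.

**Algorithm 1. The string-averaging algorithm for the BAP.**

**Initialization:** Take a schedule, a steering sequence and $u,x^0\in D$.

**Iterative step:** Set
$$x^{k+1}=\lambda_ku+(1-\lambda_k)S_k(x^k),\qquad S_k(x):=\sum_{t\in\Omega_k}w_k(t)\,(x\cdot t).$$

**Definition 3.1.** A schedule is *universal* if $x^k\to P_F(u)$ strongly for every choice of $H$, $D$, $(T_i)$, $u$, $x^0$ and steering sequence.

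**Theorem 3.2** ([24]; [7, Theorem 30.1]). *Let $S:D\to D$ be NE with a fixed point, let $u,x^0\in D$, and let $(\lambda_k)$ be a steering sequence. Then the iteration $x^{k+1}=\lambda_ku+(1-\lambda_k)S(x^k)$ converges strongly to $P_{\operatorname{Fix}(S)}(u)$.*

**Definition 3.3.** A *track* of length $N$ for $\Omega_0,\dots,\Omega_{N-1}$ is a list $y_0,\dots,y_N$ with $y_k\cdot t=y_{k+1}$ for all $k<N$ and all $t\in\Omega_k$. It is *closed* if $y_N=y_0$. Its *mean* is $\bar y:=\frac1N\sum_{k=1}^Ny_k$.

For a finite or countable convex combination $\bar x=\sum\mu_jx_j$ of a bounded set of points, and any $v\in H$,
$$\|v-\bar x\|^2=\sum_j\mu_j\big(\|v-x_j\|^2-\|\bar x-x_j\|^2\big).\tag{1}$$
In particular, for $z\in F$,
$$\|S_kx-z\|^2+\sum_{t\in\Omega_k}w_k(t)\|x\cdot t-S_kx\|^2\le\|x-z\|^2.\tag{2}$$

**Lemma 3.4.** *Let $T$ be NE on a convex set containing $x_1,\dots,x_N$, and let $\bar x$ be their arithmetic mean.*

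*(i) If $T$ preserves their mutual distances, then $T\bar x$ is the mean of the $Tx_j$.*

*(ii) If their diameter is at most $1$ and $\|Tx_j-x_j\|\le\eta\le1$ for all $j$, then $\|Tx-x\|\le\sqrt{3\eta}$ on their convex hull.*

*(iii) Let $\pi$ be a permutation. If $Tx_j=x_{\pi(j)}$ for all $j$, then $T\bar x=\bar x$. If this holds for all $j$ but one, the diameter is at most $1$ and $N\ge2$, then $\|T\bar x-\bar x\|\le1/(\sqrt N-1)$.*

*Proof.* (i) Let $\bar x'$ be the mean of the images. Both $\sum\|\bar x'-Tx_j\|^2$ and $\sum\|\bar x-x_j\|^2$ equal $\frac1{2N}\sum_{j,l}\|x_j-x_l\|^2$. By (1),
$$N\|T\bar x-\bar x'\|^2=\sum_j\big(\|T\bar x-Tx_j\|^2-\|\bar x-x_j\|^2\big)\le0.$$

(ii) Apply (1) to $x=\sum\mu_jx_j$ and $v=Tx$. Since $\|Tx-x_j\|\le\|x-x_j\|+\eta$, each bracket is at most $3\eta$.

(iii) By (1), $N\|T\bar x-\bar x\|^2=\sum_j(\|T\bar x-x_{\pi(j)}\|^2-\|\bar x-x_j\|^2)$. Terms with $Tx_j=x_{\pi(j)}$ are nonpositive, and an exceptional term is at most $(\|T\bar x-\bar x\|+1)^2$. ∎

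The next lemma supplies our counterexamples. The unit vectors of $\ell^2(V)$ are denoted by $\mathbf 1_v$.

**Lemma 3.5.** *For each $i\in I$, let $v\mapsto v\cdot i$ be a partially defined map of a set $V$ into itself. On $\ell^2(V)$ put*
$$(T_ix)(v):=\Big(\sum_{v'\cdot i=v}x(v')^2\Big)^{1/2}.$$
*When the map is injective, one may use the linear operator $(T_ix)(v):=\sum_{v'\cdot i=v}x(v')$ instead. Then $T_i$ is NE, $T_i0=0$, and $T_i\mathbf 1_v=\mathbf 1_{v\cdot i}$ whenever $v\cdot i$ is defined. If $T_i$ fixes the mean of $\mathbf 1_{v_1},\dots,\mathbf 1_{v_r}$, then $v_1\cdot i,\dots,v_r\cdot i$ are defined and are a rearrangement of $v_1,\dots,v_r$.*

*Proof.* The fibers $\{v':v'\cdot i=v\}$ are disjoint, so the reverse triangle inequality on each fiber gives nonexpansiveness. The linear case is immediate.

Let $\mu$ be the mean and $Z$ its finite support. The support of $T_i\mu$ is $Z\cdot i$. If $T_i\mu=\mu$, the map is therefore defined on all of $Z$ and permutes it. Moreover, $\mu(v\cdot i)=(T_i\mu)(v\cdot i)=\mu(v)$ for $v\in Z$, so multiplicities are preserved. ∎

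## 4 Universal strings for nonexpansive operators: The static and quasi-dynamic cases

In this section the schedule has period $r$. The static case is $r=1$.

**Proposition 4.1.** *For a given NE family, Algorithm 1 converges to $P_F(u)$ for all $u,x^0\in D$ if and only if the mean of every closed track for $\Omega_0,\dots,\Omega_{r-1}$ belongs to $F$.*

*Proof.* Index the coordinates of $D^r$ modulo $r$ and define an NE operator by $(\mathbf S\mathbf y)_{j+1}:=S_jy_j$. Closed tracks are fixed by $\mathbf S$. Conversely, if $\mathbf S\mathbf y=\mathbf y$, then summing (2) with $x=y_j$ over one period shows that $\mathbf y$ is a closed track.

Apply Theorem 3.2 to $\mathbf S$ with anchor $(u,\dots,u)$ and initial point $(x^0,\dots,x^0)$. By induction, coordinate $k$ of the $k$th iterate is $x^k$. Hence $x^k-y_k^*\to0$, where $\mathbf y^*$ is the projection of $(u,\dots,u)$ onto the set of closed tracks.

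Put $z:=P_F(u)$. Then $x^k\to z$ if and only if $\mathbf y^*=(z,\dots,z)$, that is, if and only if $\langle u-z,\bar y-z\rangle\le0$ for every closed track. This inequality holds when $\bar y\in F$. When $\bar y\notin F$, it fails for $u=\bar y$. ∎

### 4.1 The criterion for the quasi-dynamic method

Fix disjoint, possibly empty, sets $I_{\rm a},I_{\rm f}\subseteq I$. They will index the operators known to be affine and FNE, respectively.

**Definition 4.2.** Take vertices $b_0,\dots,b_{r-1}$, with $b_r:=b_0$. For each $j$ and each $t\in\Omega_j$, add a directed path from $b_j$ to $b_{j+1}$, with new interior vertices, whose edge labels spell $t$. Let $\approx$ be the smallest equivalence relation on the vertices such that, for any edges $v\to v'$ and $\tilde v\to\tilde v'$ with the same label $i$:

- (F1) $v\approx\tilde v$ implies $v'\approx\tilde v'$;
- (F2) if $i\in I_{\rm a}$, then $v'\approx\tilde v'$ implies $v\approx\tilde v$;
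- (F3) if $i\in I_{\rm f}$, then $v\approx v'$.

The *folded graph* is the set $V$ of classes, with the partial maps $[v]\cdot i:=[v']$. It is *balanced* if, for every $i\in I$, the classes $[b_0]\cdot i,\dots,[b_{r-1}]\cdot i$ are defined and are a rearrangement of $[b_0],\dots,[b_{r-1}]$.

**Theorem 4.3.** *Consider the NE families in which $T_i$ is affine for $i\in I_{\rm a}$ and FNE for $i\in I_{\rm f}$. A periodic schedule is universal for these families if and only if its folded graph is balanced. If $I$ is finite and the strings of one period have finite total length $L$, this can be tested in polynomial time, and a schedule that is not universal fails in dimension at most $L$.*

*Proof.* Suppose that the graph is balanced, and take a closed track and $z\in F$. To the vertex $v$ reached from $b_j$ along a prefix $s$ of one of its paths, attach the point $y(v):=y_j\cdot s$, with $y(b_j):=y_j$. The distance $\|y(v)-z\|$ cannot increase along an edge. Every edge lies on a directed cycle through $b_0$, so this distance is constant.

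We check that the relation $y(v)=y(\tilde v)$ obeys the three rules. Rule (F1) is clear. For (F2), suppose that an affine $T_i$ sends $y(v)$ and $y(\tilde v)$ to the same point $y(v')$. It sends their midpoint there too, so the midpoint is at least as far from $z$ as they are. The parallelogram law gives $y(v)=y(\tilde v)$. Rule (F3) follows from the inequality $\|T_ix-z\|^2+\|T_ix-x\|^2\le\|x-z\|^2$ for FNE operators.

Thus $y(\cdot)$ is constant on the classes of $\approx$. By balance, each $T_i$ rearranges $y_0,\dots,y_{r-1}$. Lemma 3.4(iii) gives $\bar y\in F$, and Proposition 4.1 applies.

Conversely, apply Lemma 3.5 to the folded graph, using the linear operators for $i\in I_{\rm a}\cup I_{\rm f}$. Rules (F2) and (F3) permit this. For $i\in I_{\rm f}$ the operator is a coordinate projection, hence FNE. The vectors $\mathbf 1_{[b_j]}$ form a closed track, and its mean belongs to $F$ only if the graph is balanced.

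Finally, the graph has at most $L$ vertices. One computes $\approx$ by merging two classes whenever a rule is violated, which happens fewer than $L$ times. ∎

When $I_{\rm f}=I$, all vertices merge, and balance means that $\bigcup_j\Omega_j$ is fit. The static, quasi-dynamic and countable convergence theorems of [14] are therefore special cases.

### 4.2 The static method as a special case

**Theorem 4.4.** *Let the schedule consist of a single pair $(\Omega,w)$.*

*(i) It is universal if and only if every one-index string can be obtained from $\Omega$ by finitely many uses of the rule "from $s$ and $st$, obtain $t$".*

*(ii) It is universal for affine NE families if and only if $\Omega$ generates the free group on $I$.*

*Proof.* (i) A closed track is now a point fixed by every string of $\Omega$. A point fixed by $s$ and $st$ is fixed by $t$, so the condition is sufficient by Proposition 4.1.

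For necessity, let $\widehat\Omega$ be the set of obtainable strings, including those of $\Omega$. Let $X$ consist of its members that have no proper prefix in $\widehat\Omega$. Repeatedly cancelling the shortest prefix in $\widehat\Omega$ writes each $t\in\Omega$ as a concatenation of members of $X$.

Let $V$ be the set of proper prefixes of members of $X$, including the empty prefix $o$. Put $v\cdot i:=vi$ if $vi\in V$, and $v\cdot i:=o$ if $vi\in X$. Then $o\cdot t=o$ for all $t\in\Omega$, whereas $o\cdot i=o$ only if $(i)\in X$. Now use Lemma 3.5 and Proposition 4.1.

(ii) With $I_{\rm a}=I$, the indices act on the folded graph by partial injections. Consider the words in the indices and their inverses that lead from $[b_0]$ to itself. They include $\Omega$ and are closed under products, inverses and free reduction. If $\Omega$ generates the free group, they include every index, so the graph is balanced.

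If $\Omega$ generates a proper subgroup $K$, apply the linear version of Lemma 3.5 to the right cosets of $K$. The vector $\mathbf 1_K$ is fixed by every string of $\Omega$ but not by every $T_i$. ∎

In particular, a universal static method for $m$ operators needs at least $m$ strings.

**Remark 4.5.** The sets $\Omega=\{(1),(1,1,2)\}$ and $\Omega'=\{(2),(2,2,1)\}$ are each universal, but their alternation is not. Indeed, if $T_1$ is a quarter-turn of the plane and $T_2=T_1^{-1}$, then for $y\ne0$ the closed track $y,T_1y,y$ has its mean outside $F=\{0\}$.

Alternating $\Omega$ with $\{(1),(2)\}$ is universal, since the folded graph has two vertices that both indices exchange. This does not follow by applying [5] to $S_0,S_1$. For $T_1=T_2=-\mathrm{Id}$, its hypothesis $\operatorname{Fix}(S_1S_0)=F$ fails.

## 5 Universal strings for nonexpansive operators: The fully dynamic case

From now on $I$ is finite. A *pool* $\mathcal P$ is a finite collection of finite fit sets of strings. It is *universal* if every schedule with all $\Omega_k\in\mathcal P$, and with weights bounded below by some $\Delta>0$, is universal. Bounded lengths and such a bound on the weights are the usual restrictions in dynamic string-averaging [15].

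Put $\operatorname{res}(x):=\max_i\|T_ix-x\|$, a $2$-Lipschitz function. Let $\rho_N(\mathcal P)$ be the supremum of $\operatorname{res}(\bar y)$ over all NE families on convex subsets of Hilbert spaces, and all their tracks of length $N$ and diameter at most $1$ with sets from $\mathcal P$.

**Proposition 5.1.** *If $\rho_N(\mathcal P)\to0$, then $\mathcal P$ is universal.*

*Proof.* Translate and rescale so that $P_F(u)=0$ and $\|u\|,\|x^0\|\le1/2$. All points $x^k$ and $x^k\cdot t$ then have norm at most $1/2$. Put
$$a_k:=\|x^k\|^2,\qquad\beta_k:=2\langle u,x^{k+1}\rangle,\qquad\delta_k:=\sum_tw_k(t)\|x^k\cdot t-S_kx^k\|^2 .$$
The inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$ and (2) give
$$a_{k+1}\le(1-\lambda_k)(a_k-\delta_k)+\lambda_k\beta_k.\tag{3}$$

Fix $\varepsilon>0$. There is $\theta>0$ such that $2\langle u,x\rangle\le\varepsilon$ whenever $x\in D$, $\|x\|\le1/2$ and $\operatorname{res}(x)\le\theta$. Indeed, by the demiclosedness principle [7], weak cluster points of bounded sequences with vanishing residual lie in $F$, where $\langle u,\cdot\rangle\le0$. Fix $N$ with $\rho_N(\mathcal P)<\theta$.

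We claim that for some $\eta>0$, every set $J$ of $N$ consecutive indices satisfies
$$\lambda_k,\delta_k\le\eta\ \text{ for all }k\in J\quad\Longrightarrow\quad\sum_{k\in J}\beta_k\le N\varepsilon.\tag{4}$$
Otherwise there is a sequence of such sets $J$ on which $\lambda_k$ and $\delta_k$ tend to zero, while the mean of the points $x^{k+1}$, $k\in J$, has residual greater than $\theta$. Since $\mathcal P$ is finite, we may assume that all these $J$ use the same list of string sets. Along the sequence,
$$\|x^k\cdot t-x^{k+1}\|\le\sqrt{\delta_k/\Delta}+\lambda_k\to0\qquad(k\in J,\ t\in\Omega_k).$$
Pass to a Hilbert ultrapower of $H$, letting the $T_i$ act termwise on bounded sequences in $D$. There we obtain a track of length $N$ and diameter at most $1$ whose mean has residual at least $\theta$. This contradiction proves (4).

Let $n$ be a large multiple of $N$, let $J=\{n,\dots,n+N-1\}$, and put $v_n:=\sum_J|\lambda_{k+1}-\lambda_k|$. Then
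$$\sum_J\big(\lambda_k\beta_k-(1-\lambda_k)\delta_k\big)\le N\varepsilon\lambda_n+Nv_n .$$
This follows from (4) if all $\delta_k\le\eta$. Otherwise the left side is negative, because $\lambda_k\to0$.

By (3), $a_{k+1}\le a_k+\lambda_k$, so $a_k\ge a_{n+N}-\varepsilon$ on $J$. Hence $\sum_J\lambda_ka_k\ge N\lambda_n(a_{n+N}-\varepsilon)-Nv_n$. Summing (3) over $J$ and writing $c_n:=\max\{a_n-2\varepsilon,0\}$, we get
$$(1+N\lambda_n)\,c_{n+N}\le c_n+2Nv_n .$$
Along the multiples of $N$ we have $\sum v_n<\infty$. We also have $\sum\lambda_n=\infty$ along them, because $\sum_J\lambda_k\le N\lambda_n+Nv_n$. Thus $c_n$ converges along these multiples and $\sum\lambda_nc_{n+N}<\infty$, so its limit is $0$. Consequently $\limsup_ka_k\le2\varepsilon$, and $\varepsilon$ was arbitrary. ∎

A set of strings is *prefix-closed* if it contains all nonempty prefixes of its members. Passing to the prefix closure costs no evaluations of the operators, since the intermediate points are computed anyway.

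**Theorem 5.2.** *Every pool of prefix-closed sets is universal.*

*Proof.* Fix $i$ and a track of length $N\ge2$ and diameter at most $1$. Each $\Omega_k$ contains either $(i)$ or two strings $s$ and $si$. Hence, for each $k<N$,
$$y_k\cdot i=y_{k+1}\qquad\text{or}\qquad y_{k+1}\cdot i=y_{k+1}.$$
In either case, if $T_i$ fixes $y_k$ then it fixes $y_{k+1}$. So the points among $y_1,\dots,y_N$ that $T_i$ moves are $y_1,\dots,y_n$ for some $n\ge0$, and $y_k\cdot i=y_{k+1}$ for $1\le k<n$. Lemma 3.4(iii), with the cycle $\pi=(1\,2\cdots n)$, gives $\rho_N\le1/(\sqrt N-1)$. Apply Proposition 5.1. ∎

## 6 Undecidability in the fully dynamic case

**Theorem 6.1.** *From any Turing machine one can compute a finite index set and a pool $\mathcal P$ with the following properties.*

*(i) If the machine halts on the blank tape, then some periodic schedule from $\mathcal P$ fails for an NE family on a finite-dimensional space.*

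*(ii) If it does not halt, then $\mathcal P$ is universal.*

*In particular, no algorithm decides whether a pool is universal.*

The strings will force a track that avoids $F$ to follow a Hilbert curve and lay tiles along it. A halting computation lets the curve close up. Otherwise the curve fills ever larger squares, and nonexpansiveness turns these into regular simplices whose means are almost fixed.

Let $E:=\{(\pm1,0),(0,\pm1)\}$. A *tile* is a unit square with a color on each side $e\in E$. Given finitely many tiles and colors $(\kappa_e)_{e\in E}$, a *framed square* is a square array of translated tiles in which touching sides match and each outer side $e$ has color $\kappa_e$. We use the standard encoding of computations by tilings; see, e.g., [16]. Its rows are successive configurations, with the halting one repeated as padding. The frame enforces the initial row, confines the head, and requires halting by the top row.

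**Proposition 6.2.** *From a Turing machine one can compute tiles and colors $(\kappa_e)$ such that framed squares of all large sizes exist if the machine halts on the blank tape, and none exists otherwise.*

We fix these tiles and colors.

### 6.1 Blocks and local rules

A *type* is a quadruple $\tau=(a,b,d,B)$. Its *entry corner* $a$ and *exit corner* $b$ are orthogonal vectors in $\{\pm1\}^2$. Its *exit direction* $d\in E$ satisfies $\langle b,d\rangle=1$, and its *frame* $B$ is a subset of $E$. A type *follows* $\tau$ if its entry corner is $b-2d$. Put
$$(q_1,q_2,q_3,q_4):=(a,-b,-a,b),\qquad d_j:=\tfrac12(q_{j+1}-q_j),\qquad B_j:=\{e\in B:\langle e,q_j\rangle=1\},$$
and define the types
$$\tau_1:=(a,-b,d_1,B_1),\quad\tau_2:=(a,b,d_2,B_2),\quad\tau_3:=(a,b,d_3,B_3),\quad\tau_4:=(-a,b,d,B_4).$$
Direct substitution shows that $\tau_{j+1}$ follows $\tau_j$, and that $\tau_1'$ follows $\tau_4$ whenever $\tau'$ follows $\tau$. The type $\tau_*:=((-1,-1),(1,-1),(1,0),E)$ follows itself. A *label* is either a pair $(\tau,j)$ with $1\le j\le4$, said to have type $\tau_j$, or the sign $*$, said to have type $\tau_*$.

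Points of $\mathbb Z^2$ are called *sites*. A *marking* assigns directions and labels to edges of the grid. The *$n$-block* with center $c$ and label $\ell$, of type $\tau$, is the marking consisting of:

- four straight *arms* of $2^n$ edges each, starting at $c$, directed away from $c$ and labeled $\ell$;
- if $n\ge1$, the four $(n-1)$-blocks with centers $c+2^{n-1}q_j$ and labels $(\tau,j)$, in the order $j=1,2,3,4$.

Its *cells* are the centers of its $4^n$ $0$-blocks, in the induced order and with their types. Induction on $n$ gives the following facts.

- (B1) The block marks exactly the edges with an end in $\{s:|s-c|_\infty<2^n\}$. Those that leave this square point outwards.
- (B2) The cells form a $2^n\times2^n$ array of spacing $2$ centered at $c$. The first is $c+(2^n-1)a$ and has entry corner $a$. The last is $c+(2^n-1)b$ and has exit corner $b$ and exit direction $d$.
- (B3) The frame of a cell consists of those $e\in B$ for which the cell is outermost in direction $e$.

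We impose three rules on a marking at a site $s$.

- (R1) If two opposite edges point away from $s$, then all four do and have a common label. Such a site is a *source*.
- (R2) If the edges from $s-e$ and from $s+e$ both point to $s$, then the other two edges have a common direction $e''$ and a common label $\ell''$.
- (R3) In the situation of (R2), let the incoming labels be $\ell$ and $\ell'$, respectively, and suppose that the type of $\ell$ has exit direction $e$. Then the type of $\ell'$ follows that of $\ell$. If $\ell=(\tau,4)$, then $\ell'=(\tau',1)$ for some $\tau'$. If $\ell=(\tau,j)$ with $j\le3$, then $\ell'=(\tau,j+1)$, $e''=(q_j+q_{j+1})/2$, and $\ell''$ has type $\tau$.

### 6.2 The pool

A *symbol* $\sigma$ consists of three items:

- a marking of all edges at the nine sites $\{-1,0,1\}^2$ that obeys the rules at these sites and has a source at $0$, whose type we call the type of $\sigma$;
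- a tile that has color $\kappa_e$ on every side $e$ in the frame of that type;
- a direction $\operatorname{in}(\sigma)\in E$.

We write $\sigma\sim_e\sigma'$ if the following hold when $\sigma$ is placed at $0$ and $\sigma'$ at $2e$.

- (C1) The markings agree on all edges at the three common sites.
- (C2) The tiles match, unless $e$ is in the frame of $\sigma$.
- (C3) If $\operatorname{in}(\sigma')=e$, then the exit direction of $\sigma$ is $e$.

The index set $I$ consists of $E$ and of one further index $\alpha_{\sigma,e}$ for each symbol $\sigma$ and each $e\in E$. Let $\Lambda_\sigma$ consist of:

- (L1) the strings over $E$ of length $2$ or $4$ whose vector sum is zero;
- (L2) the strings $(e,\alpha_{\sigma,e},i)$, for $e\in E$ and $i\in I$;
- (L3) the one-index strings $(\alpha_{\sigma',e})$ for which $\sigma'\not\sim_e\sigma$.

A point *carries* $\sigma$ if it is fixed by every string of $\Lambda_\sigma$. The pool $\mathcal P$ has one set for each symbol:
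$$\Omega_\sigma:=\{(e)\}\cup\{(e)t:t\in\Lambda_\sigma\},\qquad e=\operatorname{in}(\sigma).$$
These sets are finite and computable, and they are fit by (L2). A track can pass from $y$ to $y'$ under $\Omega_\sigma$ exactly when $y'=y\cdot\operatorname{in}(\sigma)$ and $y'$ carries $\sigma$.

**Lemma 6.3.** *If $x\notin F$ carries $\sigma$ and $x':=x\cdot e$ carries $\sigma'$, then $\sigma\sim_e\sigma'$.*

*Proof.* Otherwise $\alpha:=\alpha_{\sigma,e}$ fixes $x'$ by (L3). Then (L2) gives $x'\cdot i=x$ for every $i\in I$. Taking $i=\alpha$ yields $x'=x$, and so $x\in F$. ∎

### 6.3 The halting case

*Proof of Theorem 6.1(i).* Choose a framed square of side $2^n$. Repeat an $n$-block with label $*$ with period $2^{n+1}$ in both coordinates. Direct the remaining edges, which form the lines between the copies, east or north and label them $*$.

Every site is now the center of a block, an intersection of two separating lines, or a site through which an arm or separating line passes while both transversal edges point in. So (R1) and (R2) hold.

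Every grid line other than a separating line is covered by arms of $k$-blocks for a single $k$. Hence (R3) concerns only the sites $c+2^kd$, where $c$ and $d$ are the center and exit direction of a $k$-block. Call the $k$-block centered at $c+2^{k+1}d$ its *successor*. We verify (R3) by downward induction on $k$.

- For $k=n$ it holds because $\tau_*$ follows itself.
- For a label $(\tau,j)$ with $j\le3$, the successor is the next sub-block of the same parent. The site lies on the parent's arm of direction $(q_j+q_{j+1})/2$, as required.
- For a label $(\tau,4)$, the successor is the first sub-block of the parent's successor. Indeed, the latter has entry corner $b-2d$, and $2^kb+2^{k+1}d=2^{k+2}d+2^k(b-2d)$.

Let $C$ be the set of cells modulo the periods. The argument also shows that succession runs cyclically through $C$. Give each $p\in C$ the symbol $\sigma(p)$ formed by the marking around it, its tile in the framed square, and the exit direction of its predecessor. Then $\sigma(p)\sim_e\sigma(p+2e)$ for all $p$ and $e$.

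On $V:=C\times\{0,1\}$ define $(p,1)\cdot i:=(p,0)$ for all $i\in I$, and
$$(p,0)\cdot e:=(p+2e,0),\qquad(p,0)\cdot\alpha_{\sigma,e}:=\begin{cases}(p-2e,1),&\sigma(p-2e)=\sigma,\\ (p,0),&\text{otherwise.}\end{cases}$$
Every string of $\Lambda_{\sigma(p)}$ fixes $(p,0)$. For the operators of Lemma 3.5, the vectors $\mathbf 1_{(p,0)}$ in cyclic order therefore form a closed track. The index $\alpha_{\sigma(p),e}$ sends $(p+2e,0)$ out of $C\times\{0\}$, so the mean of this track is not in $F$. Proposition 4.1 finishes the proof. ∎

### 6.4 The non-halting case

Assume that no framed square exists. Take any NE family and any track $y_0,\dots,y_N$ of diameter at most $1$ for sets $\Omega_{\sigma_1},\dots,\Omega_{\sigma_N}$. A track that enters $F$ stays there, so those of $y_1,\dots,y_N$ that lie outside $F$ are $y_1,\dots,y_{N'}$ for some $N'\ge0$. Define positions in $2\mathbb Z^2$ by $p_0:=0$ and $p_k:=p_{k-1}+2\operatorname{in}(\sigma_k)$.

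An interval $J\subseteq\{1,\dots,N'\}$ is *flat* if $k\mapsto p_k$ maps it bijectively onto a rectangle of $2\mathbb Z^2$ and the points $y(p_k):=y_k$ satisfy
$$y(p)\cdot e=y(p+2e)\tag{5}$$
whenever both positions belong to that rectangle. By Lemma 6.3, neighboring symbols of a flat interval satisfy (C1)–(C3). They therefore combine into one marking, which obeys the rules at all sites within $|\cdot|_\infty$-distance $1$ of the rectangle.

**Lemma 6.4.** *Suppose that two consecutive flat intervals have disjoint rectangles whose union is a rectangle. Then their union is flat.*

*Proof.* Let $e$ point from the first rectangle to the second. By the strings of length $2$ in (L1), identity (5) is equivalent to $y(p+2e)\cdot(-e)=y(p)$. It holds at the place where the track crosses the common side.

Suppose that it holds at a position $p$ on that side, and let $p+2f$, with $f\in E$ and $f\perp e$, be a neighboring position on the side. The string $(-f,e,f)$ takes $y(p+2f)$ to $y(p+2f+2e)$, and $(-f,e,f,-e)$ fixes $y(p+2f)$ by (L1). So (5) holds at $p+2f$ too, and hence along the whole side. ∎

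An *$n$-interval* is a flat interval whose marking contains an $n$-block having its positions, in order, as cells. The label of this block is never $*$, since otherwise (B3) and (C2) would produce a framed square.

**Lemma 6.5.** *For every $n\ge0$, deleting fewer than $4^n$ indices at each end of $\{1,\dots,N'\}$ leaves a possibly empty union of consecutive $n$-intervals.*

*Proof.* Single indices are $0$-intervals. By Lemma 6.4, each pair $\{k,k+1\}$ is flat. Condition (C3) shows that $p_{k+1}=p_k+2d$, where $d$ is the exit direction of $\sigma_k$. Rule (R3) at $p_k+d$ shows that the type of $\sigma_{k+1}$ follows that of $\sigma_k$.

Assume the assertion for $n$. Take two consecutive $n$-intervals with centers $c',c''$, the first of type $(a,b,d,B)$. By the preceding paragraph and (B2), the second has entry corner $b-2d$, and
$$c''+(2^n-1)(b-2d)=c'+(2^n-1)b+2d .$$
Thus $c''=c'+2^{n+1}d$. The union is flat by Lemma 6.4, and arms of the two blocks meet at $c'+2^nd$. By (R3), a label $(\tau,j)$ is succeeded by $(\tau,j+1)$ if $j\le3$, and by some $(\tau',1)$ if $j=4$.

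After at most three $n$-intervals are deleted at each end, the others fall into groups labeled $(\tau,1),\dots,(\tau,4)$. The centers in a group are $c+2^nq_j$ for some $c$. Its first two and its last two intervals fill two halves of a square, so the group is flat by Lemma 6.4.

It remains to identify the four arms at $c$. By (B1), both transversal edges point in at every site $c+ke$ with $e\in E$ and $0<k<2^{n+1}$. By (R2), direction and label are constant along each arm. By (R3) for $j=1$ and $j=3$, the two opposite arms of directions $\pm(a-b)/2$ point away from $c$ and have labels of type $\tau=(a,b,d,B)$. By (R1), all four arms point away and have one label.

The group is therefore an $(n+1)$-interval. In total, fewer than $4^n+3\cdot4^n=4^{n+1}$ indices were deleted at each end. ∎

**Lemma 6.6.** *Let $n\ge1$. For each of the four $n$-blocks of an $(n+1)$-interval, the mean of the points $y(p)$ over its cells has residual at most $3\cdot2^{-n}$.*

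*Proof.* Let $c$ be the center of the $(n+1)$-block. By (5) and the nonexpansiveness of both $T_e$ and $T_{-e}$, translating two cells by $2e$ within the block preserves the distance between their points. Hence $\|y(p)-y(p')\|=g(p-p')$ for some function $g$.

We first show that $g$ is constant on
$$\Pi:=\{h\in2\mathbb Z^2:0<|h|_\infty<2^{n+1}\}.$$
For $h=(h_1,h_2)\in\Pi$, consider the sites $s:=c+(h_1,0)$ and $s':=c-(0,h_2)$, so that $s-s'=h$. Their edges are directed differently. Indeed, either exactly one of them is the source $c$, or one lies inside a horizontal arm and the other inside a vertical arm.

Take $e,f\in E$ with $f\perp e$, and consider the cells $p:=s-e+f$ and $p':=s'-e+f$. The site $p'+2e$ is also a cell. Let $\sigma$ and $\sigma'$ be the symbols at $p$ and $p'+2e$. Condition (C1) for $\sigma\sim_e\sigma'$ would require the edges at $s$ and $s'$ to agree, so $\sigma\not\sim_e\sigma'$.

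Put $\alpha:=\alpha_{\sigma,e}$. The string $(e,\alpha,\alpha)$ fixes $y(p)$ by (L2), and it takes $y(p')$ to $y(p'+2e)$ by (L3). Nonexpansiveness gives
$$g(h-2e)\le g(h)\qquad(h\in\Pi,\ e\in E).$$
Since $\Pi$ is connected under the steps $2e$, the function $g$ is a constant $\gamma\le1$ on $\Pi$.

All nonzero differences of cells of one $n$-block lie in $\Pi$. Its $M:=4^n$ points are therefore mutually equidistant. Representing them as orthogonal vectors of length $\gamma/\sqrt2$, we see that the mean over any $M'\ge M/4$ of its cells lies at distance
$$\gamma\sqrt{\tfrac12\big(\tfrac1{M'}-\tfrac1M\big)}\le\tfrac32\,2^{-n}\tag{6}$$
from the mean over all of them.

Next, every $T_i$ maps the points of at least $M/4$ cells of the $n$-block isometrically onto the points of equally many of its cells. For $i=e\in E$, take all cells that are not outermost in direction $e$.

For $i=\alpha_{\sigma,e}$, with $\sigma$ now arbitrary, take $f\perp e$ and any $1$-block inside the $n$-block, with center $c'$. Its cells $c'+e+f$ and $c'+e-f$ have, at relative position $-e-f$, the sites $c'$ and $c'-2f$. The first site is a source and the second is not. So at least one of these two cells has a symbol $\sigma'$ with $\sigma\not\sim_e\sigma'$, and $T_i$ fixes its point by (L3). This gives one fixed point for each of the $M/4$ $1$-blocks.

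By Lemma 3.4(i), $T_i$ maps one mean covered by (6) to another. Nonexpansiveness and the triangle inequality give the asserted bound. ∎

*Proof of Theorem 6.1(ii).* Fix $n\ge2$ and let $N>2\cdot4^{n+1}$. By Lemmas 6.5 and 6.6, we can delete fewer than $2\cdot4^{n+1}$ of the points $y_1,\dots,y_N$ so that the mean of the others is a convex combination of points of $F$ and of block means with residual at most $3\cdot2^{-n}$. All these points lie in the convex hull of the track.

By Lemma 3.4(ii), this mean has residual at most $3\cdot2^{-n/2}$. It is within $2\cdot4^{n+1}/N$ of $\bar y$. Therefore
$$\rho_N(\mathcal P)\le3\cdot2^{-n/2}+\frac{4^{n+2}}N .$$
Letting first $N$ and then $n$ tend to infinity gives $\rho_N(\mathcal P)\to0$. Proposition 5.1 shows that $\mathcal P$ is universal. ∎

## 7 Concluding comments

For nonexpansive operators, universality of a static or quasi-dynamic method can be read off its strings, and the weights play no role. No effective test of this kind exists for the fully dynamic method. Together, Theorems 4.3 and 6.1 also show that, among pools with a failing periodic schedule, the shortest failing period has no computable bound in terms of the size of the pool.

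In Theorem 6.1 the number of operators is part of the input, and the counterexamples are nonlinear. We do not know whether undecidability persists for two operators or for affine families. Nor do we know whether every pool that is not universal has a failing periodic schedule.
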